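# Sampling Gaussian distributions with a black-box solver can take linearly many steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case number of matrix-vector products needed to draw $m$ samples from an $n$-dimensional Gaussian $N(0,A^{-1})$ when one can multiply by $A$ and by a preconditioner $B$ but has no other access to either matrix. Let $\kappa$ and $\mu\le\kappa$ bound the condition numbers of $A$ and $BA$, with $\kappa$ above an absolute constant. In exact arithmetic, when the realized covariance must be correct within a factor of two, the best adaptive randomized algorithm uses
$$\Theta\big(\min\{n,\ m(\kappa\mu)^{1/4}\}\big)$$
products, for every $n$ and $m$. For a fixed total variation error of at most $1/4$, the same expression is correct up to a factor $\log(2nm)$. Thus, even when $B=A^{-1}$ is an exact solver, one sample can require a number of calls proportional to $n$. The conjugate direction sampler is then optimal up to a constant factor. The lower bound rests on a random matrix whose conditional law stays explicit under both products and solves.

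**Key words.** conjugate gradient, Gaussian sampling, preconditioner, query complexity, matrix inverse Gaussian distribution

**AMS subject classifications.** 65F08, 65F10, 65C10, 68Q17, 60B20

## 1. Introduction

A large Gaussian model is often specified by a precision matrix $A$ that can be applied to vectors but is too large to factor. Its mean is found by a linear solve, and good software for that task is frequently at hand. Quantifying uncertainty requires samples, usually many of them. It is natural to hope that whatever makes the solve fast will also make sampling fast. Fox and Parker [12] established such a correspondence for matrix splittings and their Chebyshev accelerations, given noise with a covariance determined by the splitting.

The conjugate gradient (CG) sampler of Parker and Fox [15] needs only scalar noise. They observed that its preconditioned form uses only products with the preconditioner $B=UU^T$, and never the factor $U$. However, $k$ iterations give a covariance of rank $k$, so a full sample takes $n$ iterations however good $B$ is. They proposed polynomial preconditioning as a route to inexpensive samples from the full Gaussian.

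Faster samplers have since been built from stronger primitives. These include a factor or square root of the preconditioner [9, 16] and solves with many shifted matrices [3, 16]. With $A$ and $A^{-1}$ alone, the extended Krylov method of Druskin and Knizhnerman [11] approximates square roots at a rate governed by $\kappa^{1/4}$. For suitable spectra, block methods share work among several samples [7]. Two basic questions remain. Can a solver alone yield a sample in $o(n)$ calls, whatever the conditioning? Can the worst-case cost be spread over many samples without essentially reading the whole matrix?

We answer both questions in the negative. Theorem 3.1 shows that, at fixed covariance accuracy and for $\kappa$ above an absolute constant, the worst-case cost of $m$ samples is of order $\min\{n,m(\kappa\mu)^{1/4}\}$. One of two strategies is therefore always optimal up to a constant: compute a full conjugate basis once, or run a polynomial sampler separately for each sample. The upper bound is a short composition of known methods. The main contribution is the lower bound, which holds for every $m$ and for budgets up to a constant fraction of $n$.

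The closest earlier lower bounds concern one sample and products with $A$ only. Chewi et al. [8] proved that order $\min\{n,\sqrt\kappa\}$ products are needed for small total variation error. Zhou and Suzuki [17] sharpened this to $\min\{n,\sqrt\kappa\log(1+n/(\sqrt\kappa\,\epsilon))\}$ for error $\epsilon\le1/16$ and $\kappa\ge4$. Both arguments extract hard-to-compute spectral information from the norm of a sample $y$. This approach fails when a solver is available, because $\|y\|^2$ has the law of $z^TA^{-1}z$ with $z\sim N(0,I)$, which takes one call. A second technique confines the output to a block Krylov space [8, 10, 17]. It stops at about $\sqrt n$ products, when that space fills $\mathbb R^n$ [17, section 4.4].

Our proof follows the hidden random matrix method of Braverman et al. [4], with the Wishart law replaced by a complex matrix inverse Gaussian law. Any algorithm that uses products and solves implicitly generates conjugate directions. We measure how much variance a conjugate direction sampler would capture along those directions near the geometric middle of the spectrum. Over a short run of block iterations, this quantity grows at most quadratically in the length of the run. Starting from Gaussian samples, it can be made to grow linearly, which is much faster. The samples must therefore have been expensive.

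Section 2 gives the model, the upper bound, and the random matrix. Section 3 proves the lower bound, and section 4 works out some consequences. The random matrix calculations are in the appendix.

## 2. Mathematical preliminaries

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1. Sampling with products by $A$ and $B$

For $1\le\mu\le\kappa$, let $\mathcal C(n,\kappa,\mu)$ be the set of pairs of real symmetric $n\times n$ matrices with
$$I\preceq A\preceq\kappa I,\qquad A^{-1}\preceq B\preceq\mu A^{-1}.$$
Write $K=(\kappa\mu)^{1/4}$. An algorithm knows $n,m,\kappa,\mu$ and may request products $Av$ or $Bv$. Its requests and output are arbitrary measurable functions of earlier answers and its own random numbers. Only products are counted, including those spent on preprocessing.

An algorithm is an *$m$-sampler* if, for every pair in $\mathcal C(n,\kappa,\mu)$, the law of its output in $\mathbb R^{nm}$ is within total variation distance $1/4$ of a mixture of centered Gaussians whose covariances $\Sigma$ satisfy
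$$\tfrac12\,I_m\otimes A^{-1}\preceq\Sigma\preceq2\,I_m\otimes A^{-1}.\tag{2.1}$$
Mixtures allow the realized covariance to depend on a random starting vector, as it does in [15]. Let $k_*(n,m,\kappa,\mu)$ be the least $k$ for which some $m$-sampler never uses more than $k$ products.

With $n$ products one can build conjugate directions $p^1,\dots,p^n$. Then
$$\sum_i \frac{z_ip^i}{\sqrt{p^{iT}Ap^i}},\qquad z\sim N(0,I),$$
is an exact sample [15], and further samples need no products. Hence $k_*\le n$.

The second sampler uses a polynomial $\psi$ with $|\sqrt x\,\psi(x)-1|\le\delta\le1/2$ on an interval $[a,a']\subset(0,\infty)$. Degree $O(\sqrt{a'/a}\,\log(1/\delta))$ suffices. Indeed, the Chebyshev residual polynomial $R$ of that degree has $R(0)=1$, $|R|\le\delta$ on $[a,a']$, and $R(-t)\ge1$ for $t\ge0$. The polynomial
$$\psi(x)=\frac1\pi\int_0^\infty\frac{1-R(x)/R(-t)}{x+t}\,\frac{dt}{\sqrt t}$$
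then satisfies $|\psi(x)-x^{-1/2}|\le|R(x)|x^{-1/2}$ for $x>0$.

**Algorithm 1** (polynomial sampler with a shifted preconditioner). *Given $\delta$, let $M=B+\sqrt{\mu/\kappa}\,I$. Let $\psi_1$ and $\psi_2$ be the polynomials above for $\sqrt{\mu/\kappa}\,[1,1+K^2]$ and $[1,2K^2]$, respectively.*

1. Draw $z\sim N(0,I)$.
2. Set $u=M\psi_1(M)z$.
3. Return $y=\psi_2(MA)u$.

Step 3 is a preconditioned polynomial sampler in the manner of [9, 16]. Step 2 supplies the noise for which those methods use a factor or square root.

**Proposition 2.1.** *Algorithm 1 uses $O(K\log(1/\delta))$ products. Its output is a centered Gaussian with covariance between $(1-\delta)^4A^{-1}$ and $(1+\delta)^4A^{-1}$.*

*Proof.* Since $0\preceq B\preceq\mu I$, the spectrum of $M$ lies in the first interval. The spectrum of $\tilde A=M^{1/2}AM^{1/2}$ lies in $[1,\mu+K^2]\subset[1,2K^2]$. Now
$$A^{1/2}y=\big[A^{1/2}M^{1/2}\tilde A^{-1/2}\big]\big[\tilde A^{1/2}\psi_2(\tilde A)\big]\big[M^{1/2}\psi_1(M)\big]z.$$
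The first factor is orthogonal, and each of the other two is within $\delta$ of $I$ in the 2-norm. □

Independent runs with $\delta=1/8$ show that $k_*\le CmK$. With $\delta=c\epsilon/\sqrt{nm}$, Pinsker's inequality puts $m$ runs within total variation distance $\epsilon$ of $m$ independent exact samples.

### 2.2. Products and solves generate conjugate directions

The hard instances are built from a complex Hermitian positive definite $d\times d$ matrix $H$, accessed through products $Hv$ and solves $H^{-1}v$. Either operation reveals a pair $(x,Hx)$. Let $\mathcal V$ be the span of the vectors $x$ revealed so far. Let $V$ be a basis matrix for it, and put $s=d-\dim\mathcal V$.

Choose a basis $X$ of $(H\mathcal V)^\perp$, and let $Y$ be the basis of $\mathcal V^\perp$ with $Y^*X=I$. Both are known to the algorithm. The unknown part of $H$ is the $s\times s$ matrix $S=X^*HX$, and
$$H^{-1}=V(V^*HV)^{-1}V^*+XS^{-1}X^*,\qquad H=HV(V^*HV)^{-1}V^*H+YSY^*.\tag{2.2}$$
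The first term of $H^{-1}$ is the realized covariance of a conjugate direction sampler on $\mathcal V$ [15, section 2.2].

Put $\Phi=Y^*Y$, $\Psi=X^*X$, and $Q=XY^*$. The matrix $Q$ projects onto $(H\mathcal V)^\perp$ along $\mathcal V$. Its nonzero singular values $b_1,\dots,b_s$ are the square roots of the eigenvalues of $\Phi\Psi$, and each is at least 1. At least $d-2\dim\mathcal V$ of them equal 1, because $Q$ and $Q^*$ both fix $(\mathcal V+H\mathcal V)^\perp$. Define
$$\tau=\sum_{i=1}^s(b_i-1)\ge0.$$
We may always choose $X$ so that $\Psi=I$ and $\Phi=\operatorname{diag}(b_i^2)$. Products and solves are exchanged by the symmetry
$$(H,\mathcal V,X,Y,S)\longmapsto(H^{-1},H\mathcal V,Y,X,S^{-1}),\tag{2.3}$$
which preserves the $b_i$.

A *product step* observes $Hp$ for a nonzero $p\in(H\mathcal V)^\perp$. A *solve step* observes $H^{-1}r$ for a nonzero $r\in\mathcal V^\perp$. Each adds to $\mathcal V$ one direction conjugate to it.

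A *round of width $w\le s/2$* observes $HP$ and $H^{-1}R$, where $P$ and $R$ are $d\times w$ matrices of rank $w$ with
$$\operatorname{range}P\subset(H\mathcal V)^\perp,\qquad\operatorname{range}R\subset\mathcal V^\perp,\qquad R^*P=0.$$
The spaces $\mathcal V$, $\operatorname{range}P$, and $\operatorname{range}H^{-1}R$ are mutually conjugate. A round can therefore be carried out as $2w$ alternating steps, starting with a product.

One round answers any $w$ requests $Hx_1,\dots,Hx_w$. Take $\operatorname{range}P$ to contain the vectors $Qx_j$, and take any admissible $R$. Afterwards all the $x_j$ lie in $\mathcal V$. By (2.3), one round can instead answer any $w$ requested solves.

### 2.3. A random matrix that stays hidden

Fix $1\le L\le d$ and put $\beta=d/L^2$. On complex Hermitian positive definite $s\times s$ matrices, consider the density proportional to
$$\det(S)^{\nu-s}\exp\big(-\beta\operatorname{tr}\Phi S-\beta\operatorname{tr}\Psi S^{-1}\big).\tag{2.4}$$
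From now on, $H$ has this law with $s=d$, $\nu=1/2$, and $\Phi=\Psi=I$. The next lemma is an adaptive, complex version of the closure of such laws under Schur complements [6].

**Lemma 2.2.** *After $t<d$ adaptively chosen alternating steps, starting with a product, the conditional law of $S$ is (2.4) with $s=d-t$ and $\nu=(-1)^t/2$.*

*Proof.* See Appendix A.1. □

Alternation keeps $\nu$ at $\pm1/2$, where the normalizing constant of (2.4) is elementary. This yields the following moments.

**Lemma 2.3.** *Let $S$ have law (2.4) with $\nu=\pm1/2$, $\Psi=I$, and $\Phi=\operatorname{diag}(b_i^2)$. Put*
$$e_i=\beta b_i+\frac12\sum_{j=1}^s\frac{b_i}{b_i+b_j}.$$

1. *The matrices $ES$ and $ES^{-1}$ are diagonal, with*
$$\beta b_i^2\,ES_{ii}=e_i+\frac\nu2,\qquad \beta\,E(S^{-1})_{ii}=e_i-\frac\nu2.$$
*In particular, $E\operatorname{tr}S^{-1}=\sum_ib_i+s(s-2\nu)/(4\beta)$.*

2. *Suppose that $d\ge10$, $s\le d$, all $b_i\ge1$, and at least $d/2$ of the $b_i$ equal 1. Then*
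$$ES\succeq\frac{L^2}{10}\Phi^{-1},\qquad\operatorname{Var}(v^*Sv)\le\frac{11}d\,(E\,v^*Sv)^2\quad\text{for all }v.$$

3. *If in addition $\sum_ib_i\le2d$, then $E[S(S+I)^{-1}]\preceq C\Phi^{-1/2}$.*

*Proof.* See Appendix A.2. □

The spectrum of $H$ is best described in the variable $\xi(\lambda)=\lambda^{1/2}-\lambda^{-1/2}$.

**Lemma 2.4.** *Let $d$ be odd, and let $\lambda_i$ be the eigenvalues of $H$. The multiset $\{|\xi(\lambda_i)|\}$ has the law of $\{L|x_i|/\sqrt d\}$, where the $x_i$ have the Gaussian unitary ensemble density, proportional to $\prod_{i<j}(x_i-x_j)^2e^{-\sum_i x_i^2}$.*

*Proof.* See Appendix A.3. □

We use three standard facts about the $x_i$ for large $d$ [2, 13].

- Their intensity lies between $c\sqrt d$ and $C\sqrt d$ on $[-\sqrt d,\sqrt d]$.
- The number of points in an interval has variance at most its mean.
- The probability that $\max_i|x_i|>2\sqrt d$ tends to zero.

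## 3. The cost of sampling

**Theorem 3.1.** *There are absolute constants $c,C,\kappa_0$ such that, for all $n,m\ge1$, $\kappa\ge\kappa_0$, and $1\le\mu\le\kappa$,*
$$c\min\{n,\ m(\kappa\mu)^{1/4}\}\ \le\ k_*(n,m,\kappa,\mu)\ \le\ \min\{n,\ Cm(\kappa\mu)^{1/4}\}.$$

The upper bound was proved in section 2.1. The lower bound applies in particular to any algorithm whose output is within total variation distance $1/4$ of $m$ independent exact samples.

To measure progress, let
$$f(\lambda)=\frac{\lambda}{(1+\lambda)^2}=\frac1{4+\xi(\lambda)^2},\qquad\ell(\mathcal V)=\operatorname{tr}\big[(V^*HV)^{-1}V^*Hf(H)V\big].$$
This is a weighted version of the trace diagnostic in [15, section 3.4]. For each eigenvector, it takes the fraction of variance captured by a conjugate direction sampler on $\mathcal V$, and it adds these fractions with weights $f(\lambda_i)$. The function $\ell$ increases with $\mathcal V$ and is additive over conjugate subspaces. It is invariant under (2.3), since $f(1/\lambda)=f(\lambda)$.

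### 3.1. The conjugate projector grows slowly

Set $\Delta_t=\|p\|^2/(p^*Hp)$ if step $t$ is a product, and $\Delta_t=\|r\|^2/(r^*H^{-1}r)$ if it is a solve.

**Lemma 3.2.** *For any adaptive sequence of alternating steps starting with a product, the process*
$$\tau_t+\sum_{j\le t}\Delta_j-t,\qquad 0\le t<d,$$
*is a martingale starting at zero.*

*Proof.* Consider a product step, and mark quantities after it with primes. The first term of $H^{-1}$ in (2.2) increases by $pp^*/(p^*Hp)$. Taking traces gives
$$\operatorname{tr}\Psi S^{-1}=\Delta_t+\operatorname{tr}\Psi'S'^{-1}.$$
The parameters $(s,\nu)$ change from $(s,\frac12)$ to $(s-1,-\frac12)$, so $s(s-2\nu)$ does not change. Lemma 2.2, Lemma 2.3.1, and the tower property give
$$\sum_ib_i=E\Big[\Delta_t+\sum_ib_i'\ \Big|\ \text{past}\Big].$$
Since $s$ drops by one, this says that $E[\tau_t+\Delta_t\mid\text{past}]=\tau_{t-1}+1$. A solve step starts at $\nu=-1/2$, and (2.3) turns it into a product step starting at $\nu=1/2$. □

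### 3.2. Variance captured in the middle of the spectrum

**Lemma 3.3.** *Suppose that $d\ge10$, and that a round of width $w$ starts with $\dim\mathcal V\le d/4$ and $\tau\le d$. The conditional expectation of the increase in $\ell$ is at most*
$$C\Big(\frac{w+\tau}{L^2}+\frac{w^2}d\Big).\tag{3.1}$$
*If $w=1$ and the round consists of steps $t$ and $t+1$, this expectation is also at most*
$$\frac CL\big(1+E[\Delta_t+\Delta_{t+1}\mid\text{past}]\big).\tag{3.2}$$

*Proof.* All expectations are conditional on the history before the round. The increase is $\ell(\operatorname{range}P)+\ell(\operatorname{range}H^{-1}R)$. Lemma 2.3 covers both signs of $\nu$, so by (2.3) it suffices to bound the first term.

Take $\Psi=I$ and $\Phi=\operatorname{diag}(b_i^2)$. Write $P=X\Gamma$, and change the basis of $\operatorname{range}P$ so that $\Gamma^*(ES)\Gamma=I$. Put
$$T=P^*HP=\Gamma^*S\Gamma,\qquad T_f=P^*Hf(H)P.$$
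We have $T_f\preceq T/4$. Expand $\operatorname{tr}T^{-1}T_f$ in an eigenbasis of $T$. Each eigenvalue below $1/2$ contributes at most $1/4$, and the remaining eigenvalues contribute at most $2\operatorname{tr}T_f$ in total. Hence
$$\ell(\operatorname{range}P)\le2\operatorname{tr}T_f+\|T-I\|_F^2.\tag{3.3}$$

Let $g\in\mathbb C^w$ be an independent standard complex Gaussian vector. For Hermitian $D$, we have $E(g^*Dg)^2=(\operatorname{tr}D)^2+\|D\|_F^2$. Applying Lemma 2.3.2 with $v=\Gamma g$ and averaging over $g$ gives
$$E\|T-I\|_F^2\le\frac{11}dE\|g\|^4\le\frac{22w^2}d.\tag{3.4}$$

For the other term, use $\lambda f(\lambda)\le1-(1+\lambda)^{-1}$ and $X^*(H+I)^{-1}X\succeq(S+I)^{-1}$. These show that $T_f\preceq\Gamma^*S(S+I)^{-1}\Gamma$. Since $\sum_ib_i=s+\tau\le2d$, Lemma 2.3.3 gives
$$E\operatorname{tr}T_f\le C\operatorname{tr}\Gamma^*\Phi^{-1/2}\Gamma.\tag{3.5}$$
By Lemma 2.3.2, the matrix $\tilde\Gamma=(L/\sqrt{10})\Phi^{-1/2}\Gamma$ has norm at most 1. Thus
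$$\operatorname{tr}\Gamma^*\Phi^{-1/2}\Gamma=\frac{10}{L^2}\operatorname{tr}\tilde\Gamma^*\Phi^{1/2}\tilde\Gamma\le\frac{10}{L^2}(w+\tau).$$
Together with (3.3)–(3.5), this proves (3.1).

If $w=1$, Cauchy–Schwarz gives instead
$$\Gamma^*\Phi^{-1/2}\Gamma\le\frac{\sqrt{10}}L\|\Gamma\|\le\frac2L(1+\|p\|^2).$$
Since $E\,p^*Hp=1$, Jensen's inequality gives $\|p\|^2\le E\Delta_t$. Because $r^*p=0$, the solve step uses $r$ itself, so the symmetric bound involves $E\Delta_{t+1}$. Finally $1/d\le1/L$, and (3.2) follows. □

**Proposition 3.4.** *Run $k$ rounds of width one, followed by $q$ rounds of width $m$, all chosen adaptively. Suppose that $1\le q\le L$ and $2k+2qm\le d/100$. With probability at least $0.98$, the final space satisfies*
$$\ell(\mathcal V)\le C_1\Big[\frac kL+\frac{mq}L\Big(\frac qL+\frac{mL}d\Big)\Big],$$
*where $C_1$ is an absolute constant.*

*Proof.* There are $t_*=2k+2qm$ steps. By Lemma 3.2, $\tau_t+t_*-t$ is a nonnegative supermartingale starting at $t_*$. Therefore $\tau$ exceeds $d$ at some step with probability at most $t_*/d\le0.01$.

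Lemma 3.2 also gives $E\sum_{t\le2k}\Delta_t\le2k$ and $E\tau_t\le t_*$. Add the increases of $\ell$ over the rounds that start with $\tau\le d$. Use (3.2) for the first $k$ rounds and (3.1) for the rest. The expected sum is at most
$$C\Big[\frac kL+\frac{q(m+t_*)}{L^2}+\frac{qm^2}d\Big]\le C\Big[\frac kL+\frac{mq^2}{L^2}+\frac{qm^2}d\Big].$$
Markov's inequality completes the proof. □

### 3.3. Filtered samples capture more variance

For odd $q$, define $\varphi$ by
$$\varphi(\lambda)=\frac{\sin q\theta}{q\sin\theta},\qquad\xi(\lambda)=2L\sin\theta.$$
It is a polynomial of degree $(q-1)/2$ in $\xi^2=\lambda+\lambda^{-1}-2$. For $|\xi|\le2L$, it satisfies $|\varphi|\le\min\{1,2L/(q|\xi|)\}$. If $q\le L$, then $\varphi\ge0.9$ for $|\xi|\le1$. Below, $\mathbb C^d$ is identified with $\mathbb R^{2d}$, and covariances are real covariances.

**Lemma 3.5.** *There are absolute constants $c_1,\epsilon_0>0$ with the following property. Let $d$ and $q$ be odd, with $L\ge2$, $q\le L$, and $mL\le\epsilon_0d$. With probability at least $0.97$, the matrix $H$ satisfies both of the following.*

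1. *Its spectrum lies in $[1/(5L^2),5L^2]$.*
2. *Let $0\le\sigma\le1$, and let $W\in\mathbb C^{d\times m}$ be any centered Gaussian whose covariance is between $\frac12$ and $2$ times $I_m\otimes(H+\sigma I)^{-1}$. With probability at least $0.97$ over $W$,*
$$\ell(\operatorname{range}\varphi(H)W)\ge c_1\,mq/L.$$

*Proof.* Write $\xi_i=\xi(\lambda_i)$. For small $\epsilon_0$, both $d$ and $d/L$ are large. By Lemma 2.4, the intensity of the $|\xi_i|$ on $[0,L]$ is comparable to $d/L$. Consequently,
$$E\sum_i\min\Big\{1,\frac{4L^2}{q^2\xi_i^2}\Big\}\le C\,\frac dL\cdot\frac Lq+\frac{4d}{q^2}\le\frac{Cd}q.$$
The facts following Lemma 2.4, with the inequalities of Chebyshev and Markov, show that with probability at least $0.97$,
$$\max_i|\xi_i|\le2L,\qquad\#\{i:|\xi_i|\le1\}\ge J:=\lceil cd/L\rceil,\qquad\sum_i\varphi(\lambda_i)^2\le\frac{Cd}q.$$
Fix such an $H$. The first inequality gives part 1. For small $\epsilon_0$, the number $J$ is large and $J\ge m$.

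Let $Z=(H+\sigma I)^{1/2}W$, written in an eigenbasis of $H$. Its covariance lies between $I/2$ and $2I$. Let $Z_0$ consist of $J$ rows with $|\xi_i|\le1$, and put
$$\Omega=Z_0^*Z_0,\qquad \hat W=\varphi(H)W,\qquad T=\hat W^*H\hat W.$$
On these rows, $\lambda/(\lambda+\sigma)\ge1/4$, $f\ge1/5$, and $\varphi^2\ge4/5$. Hence
$$\hat W^*Hf(H)\hat W\succeq\Omega/25.$$
In particular, $\hat W$ has full rank almost surely.

Three moment bounds are needed. First, $E\operatorname{tr}T\le4m\sum_i\varphi(\lambda_i)^2\le Cmd/q$. Second, $\operatorname{tr}\Omega$ has mean at least $mJ$ and variance at most $16mJ$. Third, $\operatorname{tr}\Omega^2$ is a convex function of $Z_0$, so its mean is at most its value for covariance $2I$. That value is $16mJ(m+J)\le32mJ^2$. Thus, with probability at least $0.97$,
$$\operatorname{tr}T\le Cmd/q,\qquad\operatorname{tr}\Omega\ge mJ/2,\qquad\operatorname{tr}\Omega^2\le CmJ^2.$$
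The Cauchy–Schwarz and Hölder inequalities now give
$$25\,\ell(\operatorname{range}\hat W)\ge\operatorname{tr}T^{-1}\Omega\ge\frac{(\operatorname{tr}\Omega^{1/2})^2}{\operatorname{tr}T}\ge\frac{(\operatorname{tr}\Omega)^3}{\operatorname{tr}T\,\operatorname{tr}\Omega^2}\ge c\,\frac{mJq}d\ge c\,\frac{mq}L.\qquad\square$$

### 3.4. Proof of Theorem 3.1

Consider an $m$-sampler that uses at most $k$ products. Fix
$$\epsilon=\min\{\epsilon_0,\ 1/20,\ c_1/(4C_1)\},$$
and take $\kappa_0\ge(3/\epsilon)^4$.

If $\kappa_0$ is large enough, then $k\ge1$. Indeed, the event that the first output coordinate has modulus at most $\kappa^{-1/4}$ has probability below $1/2$ when $A=I$ and above $1/2$ when $A=\kappa I$. This settles bounded $n$. We may therefore assume that the largest odd integer $d\le n/2$ is at least $\epsilon^{-2}$.

*Parameters.* Set
$$L=\min\{K/3,\epsilon d\}\ge1/\epsilon,\qquad m'=\min\{m,\lfloor\epsilon d/L\rfloor\}\ge1,$$
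and let $q$ be the largest odd integer not exceeding $\epsilon L$. Then
$$\frac qL\le\epsilon,\qquad\frac{m'L}d\le\epsilon,\qquad m'q\ge\frac\epsilon3\min\Big\{\frac{mK}3,\frac{\epsilon d}2\Big\}.\tag{3.6}$$
It suffices to show that $k\ge cm'q$. We may assume that $k\le m'q$, so that $2k+2m'q\le4\epsilon^2d\le d/100$.

*The instance.* Let
$$\sigma=\frac{\sqrt\mu-1/\sqrt\mu}{\sqrt\kappa-1/\sqrt\kappa}\in[0,1].$$
This choice gives $(K^2+\sigma)/(K^{-2}+\sigma)=\kappa$. On $\mathbb R^{2d}$, put
$$A=\frac{H+\sigma I}{K^{-2}+\sigma},\qquad B=\frac{K^2}\kappa H^{-1},$$
and extend both matrices by the identity to $\mathbb R^n$. As $\lambda$ runs over $[K^{-2},K^2]$, the corresponding eigenvalue of $A$ increases from $1$ to $\kappa$, and that of $BA$ decreases from $\mu$ to $1$. Since $5L^2\le K^2$, the pair belongs to $\mathcal C(n,\kappa,\mu)$ on the event of Lemma 3.5.

*The experiment.* Run the sampler, answering each request with a round of width one. Pad the run to exactly $k$ rounds. On inputs outside the class, stop it after $k$ requests and return zero if it has given no output. Let $W$ consist of the first $m'$ outputs, restricted to $\mathbb R^{2d}$ and divided by $\sqrt{K^{-2}+\sigma}$.

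Compute $\hat W=\varphi(H)W$ in $q-1$ rounds of width $m'$, and compute $H\hat W$ in one more. The final space $\mathcal V$ contains $\operatorname{range}\hat W$.

By Lemma 3.5 and the definition of an $m$-sampler, $\ell(\mathcal V)\ge c_1m'q/L$ with probability at least $0.97(0.97-0.25)>0.69$. The conclusion of Proposition 3.4 holds with probability at least $0.98$. The two events intersect, so (3.6) gives
$$c_1\frac{m'q}L\le C_1\Big[\frac kL+2\epsilon\,\frac{m'q}L\Big].$$
By the choice of $\epsilon$, it follows that $k\ge c_1m'q/(2C_1)$. □

## 4. Examples

These examples specialize Theorem 3.1. All of them assume $\kappa\ge\kappa_0$ and the accuracy requirement of section 2.1.

### 4.1. An exact solver

When $\mu=1$, one call solves $Ax=b$, while $m$ samples take $\Theta(\min\{n,m\kappa^{1/4}\})$ products and solves. Once $\kappa\ge(n/m)^4$, no algorithm improves by more than a constant factor on computing $n$ conjugate directions, a method that does not use the solver at all.

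### 4.2. A preconditioner with and without its factor

Suppose that products with $U$ and $U^T$ are available, where $B=UU^T$. Then $U\psi(U^TAU)z$ gives a sample in $O(\sqrt\mu)$ products, as in [9]. Without the factor, and when $mK\le n$, the cost per sample is of order $\sqrt\mu\,(\kappa/\mu)^{1/4}$.

For instance, let $\mu$ be bounded and let $\kappa$ be of order $n^2$, as for a fourth order operator on a planar grid. A method that must handle every pair with these parameters needs order $\sqrt n$ products for one sample, and order $n$ products for $\sqrt n$ samples.

### 4.3. Many samples without a preconditioner

An algorithm that uses only $A$ is a sampler for the class with $\mu=\kappa$. Conversely, $B=I$ is always admissible in that class. Thus $m$ samples take $\Theta(\min\{n,m\sqrt\kappa\})$ products with $A$. Blocking and recycling can help for particular spectra [7], but in the worst case they save at most a constant factor until the total cost is of order $n$.

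## 5. Conclusions

In the matrix-free setting, a fast solver need not give a fast sampler. At fixed covariance accuracy and for $\kappa\ge\kappa_0$, the worst-case cost of $m$ samples is $\Theta(\min\{n,m(\kappa\mu)^{1/4}\})$. In particular, the order $n$ iterations of the preconditioned CG sampler are unavoidable for any general method that uses no factor and whose cost bound does not involve $\kappa$.

The theorem concerns worst-case inputs and access by products. It does not restrict methods that use matrix entries, a decomposition of $A$ into local terms, or solvers for arbitrary shifts. For a fixed total variation error, the bounds proved here differ by a factor of order $\log(2nm)$, and we have not closed that gap.

## Appendix

### A.1. Proof of Lemma 2.2

Condition on the algorithm's random numbers and use induction on $t$. The measure $\det(S)^{-s}dS$ is invariant under congruence and inversion. Hence the assertion does not depend on the choice of $X$, and (2.3) preserves the form (2.4) while replacing $\nu$ by $-\nu$. It suffices to show that a product step lowers $\nu$ by one.

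Choose $X=[p\ \ X_2]$. Since $HX=YS$, the step reveals exactly the first column of
$$S=\begin{pmatrix}a&au^*\\au&S'+auu^*\end{pmatrix}.$$
Given $(a,u)$, the matrix $S'$ is a translate of the lower right block and ranges over all positive definite matrices. Also $\det S=a\det S'$. The matrix $X'=X_2-pu^*$ is an admissible new basis, and $X'^*HX'=S'$.

By (2.2), both $\operatorname{tr}(\Phi S+\Psi S^{-1})$ and $\operatorname{tr}(\Phi'S'+\Psi'S'^{-1})$ differ from $\operatorname{tr}(H+H^{-1})$ by quantities known after the step. Thus $S'$ has conditional density (2.4), with determinant exponent $\nu-s=(\nu-1)-(s-1)$. □

### A.2. Proof of Lemma 2.3

Let $\mathcal Z_\nu(\Phi,\Psi)$ be the integral of (2.4). We first show that
$$\mathcal Z_{1/2}(\Phi,\Psi)=c_{s,\beta}\,\frac{\exp(-2\beta\sum_ib_i)}{\det(\Phi)^{1/2}\prod_{i<j}(b_i+b_j)}.\tag{A.1}$$
This simplification is known in the theory of the generalized Brézin–Gross–Witten model [1]. A short derivation follows.

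By congruence, scaling, and continuity, assume that $\beta=1$, $\Psi=I$, and the $b_i$ are distinct. Write $\operatorname{Van}$ for the Vandermonde product. The Harish-Chandra–Itzykson–Zuber formula [14] states that the average of $e^{-\operatorname{tr}\Phi S}$ over the unitary conjugates of $S$ is a constant times
$$\frac{\det[e^{-b_i^2\lambda_j}]}{\operatorname{Van}(b^2)\operatorname{Van}(\lambda)},$$
where the $\lambda_j$ are the eigenvalues of $S$. Integrating over the eigenvalues with Andréief's identity gives
$$\mathcal Z_{1/2}\propto\frac{\det[I_j(b_i)]_{1\le i\le s,\ 0\le j<s}}{\operatorname{Van}(b^2)},\qquad I_j(b)=\int_0^\infty\lambda^{-1/2-j}e^{-b^2\lambda-1/\lambda}\,d\lambda.$$
Differentiate the identity
$$\int_0^\infty\lambda^{-1/2}e^{-b^2\lambda-y/\lambda}d\lambda=\sqrt\pi\,b^{-1}e^{-2b\sqrt y}$$
repeatedly at $y=1$. This shows that $I_j(b)$ is $\sqrt\pi\,b^{-1}e^{-2b}$ times a monic polynomial of degree $j$. The determinant is therefore proportional to $\operatorname{Van}(b)\prod_ib_i^{-1}e^{-2b_i}$, which proves (A.1). Inversion gives $\mathcal Z_{-1/2}(\Phi,\Psi)=\mathcal Z_{1/2}(\Psi,\Phi)$.

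*Part 1.* The law of $S$ is invariant under conjugation by diagonal unitary matrices. The expectation of any integrable matrix function of $S$ is therefore diagonal. Differentiating $\log\mathcal Z_\nu$ with respect to $\Phi_{ii}$ and $\Psi_{ii}$ gives the stated entries. The trace formula follows from $\sum_ie_i=\beta\sum_ib_i+s^2/4$.

*Part 2.* Write $a_i=ES_{ii}$. Each $b_j=1$ contributes at least $1/4$ to $e_i$. Hence
$$\beta b_i^2a_i\ge d/8-1/4\ge d/10,\tag{A.2}$$
which is the first claim. The same diagonal invariance gives
$$\operatorname{Var}(v^*Sv)=\sum_{i,j}|v_i|^2|v_j|^2\operatorname{Cov}(S_{ii},S_{jj})+\sum_{i\ne j}|v_i|^2|v_j|^2E|S_{ij}|^2.$$
These moments are second derivatives of $\log\mathcal Z_\nu$. Since $b_i^2a_i$ is nondecreasing in $b_i$, (A.2) gives
$$\operatorname{Var}S_{ii}=-\frac1\beta\frac{\partial a_i}{\partial(b_i^2)}\le\frac{a_i}{\beta b_i^2}\le\frac{10}da_i^2.$$
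For $i\ne j$,
$$\operatorname{Cov}(S_{ii},S_{jj})=\frac1{4\beta^2b_ib_j(b_i+b_j)^2}\le\frac1{16\beta^2b_i^2b_j^2}\le\frac{a_ia_j}d.$$
If $b_i>b_j$, second order perturbation of the eigenvalues of $\Phi$, together with $b_i^2a_i\ge b_j^2a_j$, gives
$$E|S_{ij}|^2=\frac{a_j-a_i}{\beta(b_i^2-b_j^2)}\le\frac{a_j}{\beta b_i^2}.$$
The bound extends to $b_i=b_j$ by continuity, and it is at most $10a_ia_j/d$ by (A.2). Adding these estimates proves part 2.

*Part 3.* We use a Schwinger–Dyson equation, in the manner of Brézin and Gross [5]. For $\alpha\in\{1,4\}$, put
$$G=(S+\alpha I)^{-1},\qquad F=I-\alpha G,\qquad x_i(\alpha)=EF_{ii}.$$
The goal is $x_i(1)\le C/b_i$. The logarithmic gradient of the density is
$$D=(\nu-s)S^{-1}-\beta\Phi+\beta S^{-2}.$$
The density vanishes to all orders at the boundary of the positive definite cone, so integration by parts produces no boundary terms. Using the Wirtinger derivative $\partial G_{ji}/\partial S_{ji}=-G_{jj}G_{ii}$, we obtain
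$$ED_{ii}=0,\qquad E(DG)_{ii}=E[(\operatorname{tr}G)\,G_{ii}].$$
It follows that $\alpha E(DF)_{ii}=-E[(s-\operatorname{tr}F)(1-F_{ii})]$. Direct multiplication gives
$$\alpha DF=(\nu-s-\beta/\alpha)(I-F)-\alpha\beta\Phi F+\beta S^{-1}.$$
Set $\eta=\operatorname{tr}F-s/2-\nu+\beta/\alpha$. The last two identities and part 1 yield
$$E[(s/2+\eta)(1-F_{ii})]+\alpha\beta b_i^2x_i(\alpha)=e_i-\nu/2.\tag{A.3}$$

Let $\rho^2$ be the larger of the two values of $E\eta^2$. It is finite because $\eta$ is bounded. We have $0\le F_{ii}\le1$ and
$$\Big|e_i-\frac s2\Big|=\Big|\beta b_i-\frac12\sum_j\frac{b_j}{b_i+b_j}\Big|\le\beta b_i+\frac d{b_i}=\frac{\beta(b_i^2+L^2)}{b_i}.$$
Thus (A.3) implies
$$\Big|\alpha\beta b_i^2-\frac s2\Big|\,x_i(\alpha)\le\frac{\beta(b_i^2+L^2)}{b_i}+\rho+1.$$
Choose $\alpha=4$ if $s/4<\beta b_i^2<s$, and $\alpha=1$ otherwise. Because $s\ge d/2$, the coefficient on the left is then at least
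$$\tfrac13(\beta b_i^2+s/2)\ge\tfrac1{12}\beta(b_i^2+L^2).$$
Since $x_i(4)\le x_i(1)\le4x_i(4)$, we conclude that
$$x_i(1)\le\frac C{b_i}+\frac{C(\rho+1)}{\beta(b_i^2+L^2)}.\tag{A.4}$$

It remains to bound $\rho$. Summing (A.3) over $i$ cancels the terms of order $s^2$ and leaves
$$E\eta^2=\Big(\frac\beta\alpha-\nu\Big)E\eta+\frac{\beta s}{2\alpha}-\beta\sum_ib_i+\alpha\beta\sum_ib_i^2x_i(\alpha).$$
Since $\sum_ib_i\ge s$, this gives
$$\rho^2\le(\beta+1)\rho+4\beta\sum_ib_i^2x_i(1).$$
Put $\omega=d/L\ge1$, so that $\beta\le\omega$ and $\beta d=\omega^2$. Insert (A.4), and use $b_i^2/(b_i^2+L^2)\le b_i/(2L)$ and $\sum_ib_i\le2d$. The result is $\rho^2\le C\omega\rho+C\omega^2$, and hence $\rho+1\le C\omega=C\beta L$.

The second term of (A.4) is therefore at most $CL/(b_i^2+L^2)\le C/b_i$. □

### A.3. Proof of Lemma 2.4

Write $\lambda=e^h$, so that $\xi=2\sinh(h/2)$ and $d\xi=\cosh(h/2)\,dh$. The joint density of the $h_i$ is proportional to
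$$\det\big[e^{jh_i}\big]^2\prod_ie^{h_i/2}e^{-\beta\xi_i^2},\qquad|j|\le(d-1)/2.$$
Let $g$ be a bounded even function. By Andréief's identity, $E\prod_ig(\xi_i)$ is proportional to the Gram determinant of any fixed basis of $\operatorname{span}\{e^{jh}\}$ with respect to
$$g(\xi)e^{-\beta\xi^2}e^{h/2}\,dh.$$
Use the basis consisting of $\xi^{2j}$ for $0\le2j\le d-1$ and $(1-e^{-h})\xi^{2j}$ for $0\le2j\le d-3$. Note that
$$(1-e^{-h})e^{h/2}=\xi,\qquad(1-e^{-h})^2e^{h/2}=\xi^2e^{-h/2}.$$
After symmetrizing under $h\mapsto-h$, the entries mixing the two types vanish. In the other entries, $e^{\pm h/2}dh$ becomes $d\xi$. The Gram matrix is thus that of $1,\xi,\dots,\xi^{d-1}$ with respect to $g(\xi)e^{-\beta\xi^2}d\xi$.

By Andréief's identity again, its determinant is proportional to $E\prod_ig(x_i/\sqrt\beta)$. Taking $g=1$ matches the constants. These expectations determine the law of the multiset of absolute values. □

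## References

[1] A. Alexandrov, *Cut-and-join description of generalized Brezin–Gross–Witten model*, Adv. Theor. Math. Phys., 22 (2018), pp. 1347–1399.

[2] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[3] E. Aune, J. Eidsvik, and Y. Pokern, *Iterative numerical methods for sampling from high dimensional Gaussian distributions*, Stat. Comput., 23 (2013), pp. 501–521.

[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proceedings of the Conference on Learning Theory, 2020.

[5] E. Brézin and D. J. Gross, *The external field problem in the large N limit of QCD*, Phys. Lett. B, 97 (1980), pp. 120–124.

[6] R. W. Butler, *Generalized inverse Gaussian distributions and their Wishart connections*, Scand. J. Statist., 25 (1998), pp. 69–75.

[7] T. Chen, C. Huber, E. Lin, and H. Zaid, *Preconditioning without a preconditioner using randomized block Krylov subspace methods*, Electron. Trans. Numer. Anal., 65 (2026), pp. 63–92.

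[8] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024); arXiv:2304.02599.

[9] E. Chow and Y. Saad, *Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions*, SIAM J. Sci. Comput., 36 (2014), pp. A588–A608.

[10] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842, 2026.

[11] V. Druskin and L. Knizhnerman, *Extended Krylov subspaces: Approximation of the matrix square root and related functions*, SIAM J. Matrix Anal. Appl., 19 (1998), pp. 755–771.

[12] C. Fox and A. Parker, *Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials*, Bernoulli, 23 (2017), pp. 3711–3743.

[13] F. Götze and A. Tikhomirov, *The rate of convergence for spectra of GUE and LUE matrix ensembles*, Cent. Eur. J. Math., 3 (2005), pp. 666–704.

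[14] C. Itzykson and J.-B. Zuber, *The planar approximation. II*, J. Math. Phys., 21 (1980), pp. 411–421.

[15] A. Parker and C. Fox, *Sampling Gaussian distributions in Krylov spaces with conjugate gradients*, SIAM J. Sci. Comput., 34 (2012), pp. B312–B334.

[16] G. Pleiss, M. Jankowiak, D. Eriksson, A. Damle, and J. R. Gardner, *Fast matrix square roots with applications to Gaussian processes and Bayesian optimization*, in Advances in Neural Information Processing Systems 33, 2020.

[17] H. Zhou and T. Suzuki, *On complexity of Gaussian sampling*, arXiv:2610.20492, 2026.
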